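\documentclass[12pt,leqno]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\sO}{\mathscr O}
\newcommand{\sB}{\mathscr B}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}

\title{\Large\bf A Short Proof of the Recovery Bound for\\
Eigenvector Alignment in HDLSS Spiked Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a spiked covariance model with at least two spikes, a fixed number
of observations and growing dimension. Gurdogan and Shkolnik proved that every
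estimator of the sample--population alignment matrix \(\Xi=\cH^\top\cB\) has,
at some member of a finite family of models, probability at most
\(u(\epsilon)\) of attaining relative accuracy \(\epsilon\), where
\(u(\epsilon)\to0\) as \(\epsilon\downarrow0\). We give a short proof with the
same assumptions, family size and bound. Up to column signs, \(\Xi\) is an
observable matrix times the unknown orientation. Inverting the observable
factor turns any estimator of \(\Xi\) into a test between fixed orientations,
and Pythagoras' theorem controls the inverse. No limit theorem for the
alignment Gram matrix is needed. The proof also shows that a given estimator
recovers \(\Xi\) exactly with probability zero at all but countably many
orientations.
\end{abstract}

\section{Introduction}

Principal component analysis is often applied to many variables observed only
a few times. The high-dimension, low-sample-size (HDLSS) regime describes this
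situation by fixing the sample size \(n\) and letting the dimension \(p\) grow
\citep{hall2005,jung2009}. When \(q\) population eigenvalues grow in
proportion to \(p\), the leading sample eigenvectors \(\cH\) keep a random,
nonvanishing angle to their population counterparts \(\cB\) \citep{jung2012}.
The cosines of all the pairwise angles form the alignment matrix
\[
  \Xi=\cH^\top\cB ,
\]
and one would like to estimate it from the data.

With one spike this is possible, given a sign convention
\citep{goldberg2022}. With several spikes, \citet[Section~4]{gs2024} proved an
impossibility theorem in a model without noise. \citet{bernstein2026} allow
noise and split the error of a sample eigenvector into an estimable part and a
rotation inside the signal subspace. They show that the rotation error has no
consistent estimator when the law of the factors is left unspecified.

The closest work is \citet{gs2026}, cited below as GS. In their model
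everything is known, including the laws of the scores and of the noise, except
an orientation \(\sO\in O(q)\). For \(q\geq2\) and \(0<\epsilon<1/\sqrt2\),
their main theorem provides a finite set \(\GG_\epsilon\subset O(q)\) on which
every estimator sequence \((f_p)\) obeys
\begin{equation}\label{eq:intro}
  \min_{\sO\in\GG_\epsilon}
  \Prob\Bigl(\limsup_{p\uparrow\infty}
  \|\Xi_{p,\sO}-f_p(Y_{p,\sO})\|_2\leq\epsilon\psi_{\min}\Bigr)
  \leq u(\epsilon).
\end{equation}
Here \(\psi_{\min}\) is a random alignment scale, and \(u(\epsilon)\) is an
explicit bound that vanishes with \(\epsilon\). Their proof is the only one we
know of. It first establishes a consistent estimator of \(\Xi\Xi^\top\). It
then transports the recovery events in the space of latent scores and noise,
and compares the random targets of two models that produce the same data.

We prove \eqref{eq:intro} by replacing the random target with a deterministic
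one at the outset. Up to column signs, \(\Xi=\Phi\sO\), where \(\Phi\) can be
computed from the data. If \(f_p\) estimates \(\Xi\) to within
\(\epsilon\psi_{\min}\), then \(\Phi^{-1}f_p\) estimates \(\sO\), up to column
signs, to within \(\epsilon\). Both the target and the tolerance are now
nonrandom, and an ordinary testing argument applies.

The remaining ingredients are known. The passage from estimation to testing is
classical \citep[Section~2.2]{tsybakov2009}. The inequality that controls
\(\Phi^{-1}\) is an elementary special case of the \(\sin\Theta\) theorem of
\citet{wedin1972}. The rotation of the scores, the comparison of densities on
a compact set and the argument for \(u(\epsilon)\to0\) are taken from GS. All
of these steps are proved below.

Section~\ref{sec:main} gives the model and the statements, and compares the two
arguments. Appendix~\ref{sec:proofs} contains the complete proof of the main
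theorem.

\section{Model and Main Results}\label{sec:main}

\subsection{The model}

We use the setting of GS. Let \(n>q\geq2\), and let the deterministic matrices
\(\sB_p\in\R^{p\times q}\), \(p\geq q\), satisfy \(\sB_p^\top\sB_p=pI_q\). The
score matrix is \(M=X\mathscr W\Lambda\), where \(X\in\R^{n\times q}\) is
random, \(\mathscr W\in O(q)\) is fixed, and \(\Lambda\) is a fixed diagonal
matrix with entries \(\lambda_1>\dots>\lambda_q>0\). The noise
\(\cE_p\in\R^{p\times n}\) consists of the first \(p\) rows of an infinite
random array \(\cE_\infty\). Under the orientation \(\sO\in O(q)\) one observes
the path \(Y_\sO=(Y_{p,\sO})_{p\geq q}\), where
\begin{equation}\label{eq:model}
  Y_{p,\sO}=\sB_p\sO M^\top+\cE_p=\sB_p(M\sO^\top)^\top+\cE_p .
\end{equation}

\begin{assumption}\label{asm}
There is a \(\delta>0\) for which the following hold.
\begin{enumerate}
\item[\textup{(a)}] \(X\) and \(\cE_\infty\) are independent and centered, with
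\(\mathbb E(X^\top X)=nI_q\) and \(\mathbb E(\cE_p\cE_p^\top)=n\delta^2I_p\)
for all \(p\geq q\).
\item[\textup{(b)}] The law of \(M\) has a continuous, everywhere positive
density \(g\) on \(\R^{n\times q}\).
\item[\textup{(c)}] With probability one, \(\cE_p^\top\cE_p/p\to\delta^2I_n\)
and \(\sB_p^\top\cE_p/p\to0\).
\end{enumerate}
\end{assumption}

We write \(|\cdot|\) for Euclidean length, \(\|\cdot\|_2\) for the operator
norm and \(\sigma_q(\cdot)\) for the \(q\)th largest singular value.

\subsection{Eigenvectors and their signs}

Let \(\nu\) be any fixed Borel rule that assigns to a positive semidefinite
matrix orthonormal eigenvectors for its \(q\) largest eigenvalues, in
nonincreasing order. The selector of GS is one such rule. With
\(S_{p,\sO}=Y_{p,\sO}Y_{p,\sO}^\top/n\) and
\(\Sigma_{p,\sO}=\mathbb E[S_{p,\sO}]\), set
\[
  \cH_{p,\sO}=\nu(S_{p,\sO}),\qquad
  \cB_{p,\sO}=\nu(\Sigma_{p,\sO}),\qquad
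  \Xi_{p,\sO}=\cH_{p,\sO}^\top\cB_{p,\sO}.
\]
Assumption~\ref{asm}(a) gives
\(\Sigma_{p,\sO}=\sB_p\sO\Lambda^2\sO^\top\sB_p^\top+\delta^2I_p\). As the
\(\lambda_i\) are distinct and positive,
\(\cB_{p,\sO}=p^{-1/2}\sB_p\sO D_{p,\sO}\) for a diagonal sign matrix
\(D_{p,\sO}\). We therefore compare \(q\times q\) matrices by
\[
  d(A,A'):=\min_D\|A-A'D\|_2 ,
\]
where \(D\) ranges over the \(2^q\) diagonal sign matrices. These form a group
acting by isometries, so \(d\) is symmetric and satisfies the triangle
inequality. A set \(\GG\subset O(q)\) is \emph{\(t\)-separated} if
\(d(\sO,\sO')>t\) for all distinct \(\sO,\sO'\in\GG\).

\subsection{What is observable}

The Borel map
\[
  \Phi_p(y):=p^{-1/2}\,\nu(yy^\top/n)^\top\sB_p\in\R^{q\times q},
  \qquad y\in\R^{p\times n},
\]
does not involve \(\sO\), and it factors the alignment matrix as
\begin{equation}\label{eq:factor}
  \Xi_{p,\sO}=\Phi_p(Y_{p,\sO})\,\sO D_{p,\sO}.
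\end{equation}
The scale in \eqref{eq:intro} is
\[
  \psi_{\min}:=\left(\frac{\lambda_{\min}(M^\top M)}
  {\lambda_{\min}(M^\top M)+\delta^2}\right)^{1/2}.
\]
It is almost surely positive, since a matrix with a density has full rank
almost surely. The next bound, proved in Appendix~\ref{app:lemma}, is all that
we need to know about sample eigenvectors.

\begin{lemma}[Invertibility of the observable factor]\label{lem:inverse}
Under Assumption~\ref{asm}, for each \(\sO\in O(q)\),
\[
  \liminf_{p\uparrow\infty}\sigma_q\bigl(\Phi_p(Y_{p,\sO})\bigr)
  \geq\psi_{\min}\qquad\text{almost surely.}
\]
\end{lemma}

\subsection{Path recovery and the main theorem}

An \emph{estimator} is a sequence \(f=(f_p)_{p\geq q}\) of Borel maps
\(f_p:\R^{p\times n}\to\R^{q\times q}\). It may depend on every part of the
model other than \(\sO\). For \(\epsilon\geq0\), its recovery event is
\[
  A_{f,\epsilon}(\sO):=\Bigl\{\limsup_{p\uparrow\infty}
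  \|\Xi_{p,\sO}-f_p(Y_{p,\sO})\|_2\leq\epsilon\psi_{\min}\Bigr\}.
\]
For nonempty compact \(K\subset\R^{n\times q}\) and nonempty finite
\(\GG\subset O(q)\), put
\begin{align*}
  c_\sO(K)&:=\inf_{m\in K}\frac{g(m\sO^\top)}{g(m)}>0,\\
  U(\GG)&:=\min\Bigl\{1,\ \inf_K\Bigl\{\Prob(M\notin K)
  +\Bigl(\sum_{\sO\in\GG}c_\sO(K)\Bigr)^{-1}\Bigr\}\Bigr\}.
\end{align*}

\begin{theorem}[Approximate path-recovery bound]\label{thm:main}
Suppose that Assumption~\ref{asm} holds.
\begin{enumerate}
\item[\textup{(i)}] For \(0<\epsilon<1/\sqrt2\), there is a
\(2\epsilon\)-separated set \(\GG_\epsilon\subset O(q)\) of cardinality
\[
  N(\epsilon):=\left\lceil\frac{\pi}{2\arcsin\epsilon}\right\rceil-1 .
\]
\item[\textup{(ii)}] If \(\epsilon\geq0\) and \(\GG\) is nonempty, finite and
\(2\epsilon\)-separated, then every estimator \(f\) satisfies
\[
  \min_{\sO\in\GG}\Prob\bigl(A_{f,\epsilon}(\sO)\bigr)\leq U(\GG).
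\]
\item[\textup{(iii)}] \(U(\GG)\to0\) as the cardinality \(|\GG|\) tends to
infinity.
\end{enumerate}
In particular, \eqref{eq:intro} holds for every estimator with
\(|\GG_\epsilon|=N(\epsilon)\) and \(u(\epsilon):=U(\GG_\epsilon)\), and
\(\lim_{\epsilon\downarrow0}u(\epsilon)=0\).
\end{theorem}

The last sentence is Theorem~2.3 of GS. The value of \(u(\epsilon)\) depends on
the choice of \(\GG_\epsilon\). Every set allowed by their construction is
\(2\epsilon\)-separated, so (ii) and (iii) cover each of their choices.

\begin{corollary}[Exact path recovery]\label{cor:exact}
For each estimator \(f\) and each \(\eta>0\), only finitely many
\(\sO\in O(q)\) have \(\Prob(A_{f,0}(\sO))>\eta\). Hence
\(\Prob(A_{f,0}(\sO))=0\) for all but countably many \(\sO\), and
\(\inf_{\sO\in\GG_0}\Prob(A_{f,0}(\sO))=0\) for every infinite set
\(\GG_0\subset O(q)\).
\end{corollary}

\begin{proof}
Each orientation is at \(d\)-distance zero from exactly \(2^q\) orientations.
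If infinitely many had recovery probability above \(\eta\), they would contain
arbitrarily large finite \(0\)-separated sets \(\GG\). Part (ii) of the theorem
gives \(U(\GG)>\eta\) for all of these, which contradicts (iii).
\end{proof}

Corollary~2.5 of GS gives the zero infimum for one particular countable set.

\begin{remark}[Population eigenvectors]
As GS observe, an estimator \(h_p\) of \(\cB_{p,\sO}\) yields the estimator
\(f_p(y)=\nu(yy^\top/n)^\top h_p(y)\) of \(\Xi_{p,\sO}\), whose error is no
larger because \(\|\cH_{p,\sO}\|_2=1\). The theorem and the corollary thus
hold for the recovery of \(\cB_{p,\sO}\) as well.
\end{remark}

\subsection{Proof idea}

By \eqref{eq:factor} and Lemma~\ref{lem:inverse}, recovery under \(\sO\) forces
\(\Phi_p^{-1}f_p\) to approach the \(d\)-ball of radius \(\epsilon\) about
\(\sO\). For separated orientations this happens on disjoint sets of data
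paths, whose probabilities under the single model \(I_q\) add up to at most
one. By \eqref{eq:model}, the model \(\sO\) differs from the model \(I_q\) only
through a rotation of the scores, which costs a factor \(c_\sO(K)\) on the
event \(\{M\in K\}\).

\subsection{Why the proof is shorter}

Three parts of the argument in GS are no longer needed.

First, their proof invokes their Theorem~2.2, which states that a spectral
contrast estimates \(\Xi\Xi^\top\) consistently. That theorem requires the
limits of the bulk eigenvalues, an estimator of \(\delta^2\), and an exact error
decomposition with three remainder terms. It is of independent interest, but
the recovery bound needs only the one-sided inequality \eqref{eq:pythagoras}.

Second, they construct good sets in the latent space, rotate them, and prove
that the images are disjoint. This involves matching the random tolerances of
two models and bounding the distance between two random targets from both
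sides. Here the sets consist of data paths and are disjoint by the triangle
inequality. The spectral bound is applied to one model at a time.

Third, they separate the orientations by an angle-packing lemma and a case
analysis of signed \(2\times2\) rotations. We look only at first columns, which
together with their negatives form a regular polygon.

\subsection{Conclusion}

An estimate of the alignment matrix is, after multiplication by an observable
matrix, an estimate of the orientation. The orientation affects the data only
through the rotated scores \(M\sO^\top\), whose law does not change with
\(p\). The recovery bound is a testing bound for this fixed family of laws.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:inverse}}\label{app:lemma}

\begin{proof}
Write \(Y=Y_{p,\sO}\). Expanding \eqref{eq:model} and using
Assumption~\ref{asm}(c) gives \(Y^\top Y/p\to MM^\top+\delta^2I_n\) almost
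surely. Eigenvalues of symmetric \(n\times n\) matrices are continuous, so
almost surely
\[
  \sigma_q(Y)^2/p\to\lambda_{\min}(M^\top M)+\delta^2,
  \qquad
  \|\cE_p\|_2^2/p\to\delta^2 .
\]
Take \(p\) so large that \(\sigma_q(Y)>0\), and let \(x\in\R^q\) be a unit
vector. The unit vector \(h=\cH_{p,\sO}x\) is a combination of the \(q\) leading
left singular vectors of \(Y\), so \(h=Ya\) for some \(a\) with
\(|a|\leq1/\sigma_q(Y)\). Since \(h-\cE_pa\) lies in the column space of
\(\sB_p\), the distance from \(h\) to that space is at most \(|\cE_pa|\). The
projection of \(h\) on the same space has length
\(|p^{-1/2}\sB_p^\top h|=|\Phi_p(Y)^\top x|\). Pythagoras' theorem therefore
gives, for the square matrix \(\Phi_p(Y)\),
\begin{equation}\label{eq:pythagoras}
  \sigma_q\bigl(\Phi_p(Y)\bigr)^2=\min_{|x|=1}|\Phi_p(Y)^\top x|^2
  \geq1-\frac{\|\cE_p\|_2^2}{\sigma_q(Y)^2}.
\end{equation}
The right side tends to \(\psi_{\min}^2\).
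\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The orientations.}
Let \(N=N(\epsilon)\). Then \(2\leq N<\pi/(2\arcsin\epsilon)\), so
\(\sin(\pi/(2N))>\epsilon\). Let \(\GG_\epsilon\) consist of the rotations of
the first two coordinates through the angles \(j\pi/N\), \(0\leq j<N\). Their
first columns and the negatives of these are the vertices of a regular
\(2N\)-gon with side \(2\sin(\pi/(2N))>2\epsilon\). The norm of a matrix is at
least the length of its first column, so \(\GG_\epsilon\) is
\(2\epsilon\)-separated. This proves (i).

\paragraph{From an estimator to a test.}
Let \(\epsilon\), \(\GG\) and \(f\) be as in (ii). Put
\(\widehat\sO_p(y):=\Phi_p(y)^{-1}f_p(y)\), with the value \(0\) where
\(\Phi_p(y)\) is singular. The Borel sets of data paths
\[
  T_\sO:=\Bigl\{(y_p)_{p\geq q}:\ \limsup_{p\uparrow\infty}
  d\bigl(\widehat\sO_p(y_p),\sO\bigr)\leq\epsilon\Bigr\},
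  \qquad \sO\in\GG,
\]
are pairwise disjoint by the triangle inequality. By Lemma~\ref{lem:inverse},
almost surely \(\Phi_p(Y_{p,\sO})\) is invertible for all large \(p\), and then
\eqref{eq:factor} gives
\[
  d\bigl(\widehat\sO_p(Y_{p,\sO}),\sO\bigr)
  \leq\|\widehat\sO_p(Y_{p,\sO})-\sO D_{p,\sO}\|_2
  \leq\frac{\|f_p(Y_{p,\sO})-\Xi_{p,\sO}\|_2}
           {\sigma_q(\Phi_p(Y_{p,\sO}))}.
\]
The denominator has limit inferior at least \(\psi_{\min}>0\). Hence
\(Y_\sO\in T_\sO\) almost surely on \(A_{f,\epsilon}(\sO)\).

\paragraph{The probability bound.}
Fix a nonempty compact \(K\), and let \(\tau_\sO(m)\) be the probability that
the path \((\sB_pm^\top+\cE_p)_{p\geq q}\) lies in \(T_\sO\). The scores are
independent of the noise, and \(m\mapsto m\sO^\top\) preserves Lebesgue
measure. Thus \eqref{eq:model} and Fubini's theorem give
\begin{align*}
  \Prob(Y_{I_q}\in T_\sO)
  &=\int\tau_\sO(m\sO^\top)\,g(m\sO^\top)\,dm
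   \ \geq\ c_\sO(K)\int_K\tau_\sO(m\sO^\top)\,g(m)\,dm\\
  &=c_\sO(K)\,\Prob(Y_\sO\in T_\sO,\ M\in K)\\
  &\geq c_\sO(K)\Bigl(\min_{\sO'\in\GG}
     \Prob\bigl(A_{f,\epsilon}(\sO')\bigr)-\Prob(M\notin K)\Bigr).
\end{align*}
Sum over \(\sO\in\GG\). By disjointness the left sides add up to at most one.
Dividing by \(\sum_\sO c_\sO(K)\) and taking the infimum over \(K\) proves
(ii), the bound \(1\) being trivial.

\paragraph{Decay of the bound.}
The ball \(K_r=\{m:\|m\|_2\leq r\}\) is invariant under
\(m\mapsto m\sO^\top\). So
\(c_\sO(K_r)\geq\kappa_r:=\min_{K_r}g/\max_{K_r}g>0\) for every \(\sO\), and
\[
  U(\GG)\leq\Prob(\|M\|_2>r)+\frac1{\kappa_r|\GG|}.
\]
Letting \(|\GG|\to\infty\) and then \(r\to\infty\) proves (iii). The last
assertion of the theorem follows because \(N(\epsilon)\to\infty\) as
\(\epsilon\downarrow0\). \qed

\end{document}
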